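# Noise as Age: A Short Proof of the Optimal Preprocessing Theorem for Processing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that spends more time refining its data delivers measurements that are more accurate but less fresh. Ballotta, Schenato, and Carlone studied this trade-off for identical sensors observing a continuous-time scalar linear system, with noise intensity inversely proportional to the preprocessing delay. In their model, communication and fusion delays are either constant or inversely proportional to the preprocessing delay. Their main theorem states that the steady-state error variance has a unique minimizer, and its proof appeals to graphical analysis. We give a short and complete proof based on one observation: the filtering error can be traded exactly for an additional delay. The variance then becomes an increasing function of a strictly convex *equivalent age*, whose derivative takes one line to compute. In the same setting, we deduce how the optimal delay varies with the parameters, and we show that the jointly optimal delay and number of sensors are unique up to a tie between two consecutive sensor counts.

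## I. Introduction

Networked estimation increasingly relies on sensors that compute. A camera, for instance, may extract features on board before it reports to a fusion center. Such work improves the report, but the monitored system keeps moving in the meantime. The designer must therefore choose how long each sensor should compute.

Ballotta, Schenato, and Carlone [1] answer this question for a homogeneous network that monitors a continuous-time scalar system. Their Theorem 1 gives the steady-state error variance and its limits, and asserts that exactly one preprocessing delay is optimal. The difficulty lies in the last claim. The variance mixes exponentials with square roots, and for stable systems it is not convex.

**Related work in IoT** measures freshness by the *Age of Information*. Ornee and Sun [3] use the fact that the error in predicting an Ornstein–Uhlenbeck process from a noiseless sample increases with the age of that sample. This age-to-error map is our function $G$ below. Arafa *et al.* [4] obtain an increasing function of age for quantized samples. Bastopcu and Ulukus [5] trade age against distortion through the processing time, and Tripathi *et al.* [6] consider costs that depend on both age and processing time. We borrow the age viewpoint from this literature, and use the *inverse* of $G$ to express the filtering error in units of time.

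**Related work in control** contains the two earlier proofs that we have examined. The conference paper [2] studies the critical points of the variance when preprocessing is the only delay. When the communication delay depends on preprocessing, it refers to graphical analysis for quasi-convexity [2, App. C]. The proof in [1, App. A] refers to graphical analysis for both delay models, and omits the computation of the optimum.

**This paper makes two contributions**, both within the scalar homogeneous model recalled in Section II. First, we prove all of [1, Thm. 1] by a single argument that covers both delay models and stable, marginally stable, and unstable systems (Section III and Appendix A). The only result from estimation theory that we import is the Kalman–Bucy variance equation. Second, we use the same argument on two questions left open in [2]: the sensitivity of the optimal delay under data compression (Section III-A), and the joint choice of delay and number of sensors (Section III-B). Section IV concludes the paper.

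## II. Estimation in a Homogeneous Network: Problem Formulation

### A. Components of the Network

We follow the model of [1, Sec. III].

**Dynamical system:** The state obeys

$$dx_t=a\,x_t\,dt+dw_t,\qquad x_{t_0}\sim\mathcal N(\mu_0,p_0),\tag{1}$$

where $a\in\mathbb R$, $p_0\ge0$, and $w_t$ is a Brownian motion with intensity $\sigma_w^2>0$.

**Sensors:** Each of $V\geq1$ identical sensors preprocesses its data for a time $\tau>0$. Together they produce

$$z_t=\mathbf 1_V\,C\,x_t+v_t,\tag{2}$$

where $\mathbf 1_V$ is the all-ones vector, $C\ne0$ is a scalar gain, and $v_t$ is white Gaussian noise with intensity $(b/\tau)I_V$, $b>0$. The initial state and the two noises are independent. We set

$$\tilde b\doteq\frac{b}{VC^2},\qquad \rho\doteq\frac{\sigma_w^2}{\tilde b}.$$

**Communication and fusion:** Transmission takes time $\tau_c(\tau)$, and fusion takes time $\tau_f(\tau)$ per sensor. In the *constant* model these are positive constants $\tau_c,\tau_f$. In the *$\tau$-varying* model they equal $c/\tau$ and $f/\tau$, with $c,f>0$. In either case the total delay has the form

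$$\tau_{\rm tot}=\tau+\tau_c(\tau)+V\tau_f(\tau)=\tau+d+\frac{\kappa}{\tau},\qquad d,\kappa\ge0.\tag{3}$$

Here $(d,\kappa)=(\tau_c+V\tau_f,\,0)$ in the constant model, and $(d,\kappa)=(0,\,c+Vf)$ in the $\tau$-varying model.

### B. Optimal Preprocessing

**Performance metric:** Let $\hat x_t$ be the Kalman estimate of $x_t$, that is, its conditional mean given the measurements taken up to time $t-\tau_{\rm tot}$. The cost is

$$P(\tau)\doteq\lim_{t\to\infty}\operatorname{Var}(x_t-\hat x_t),$$

which is denoted by $p_{\infty|\infty-\tau_{\rm tot}}(\tau)$ in [1].

**Problem 1 (Optimal preprocessing).** Given (1)–(3), minimize $P(\tau)$ over $\tau>0$.

## III. Analysis via the Equivalent Age

If the state was known exactly $t$ time units ago and has not been observed since, the error variance is

$$G(t)\doteq\sigma_w^2\int_0^t e^{2a\theta}\,d\theta.\tag{4}$$

Thus $G(t)=\frac{\sigma_w^2}{2a}(e^{2at}-1)$ for $a\neq0$, and $G(t)=\sigma_w^2t$ for $a=0$. This function increases strictly from $0$ to

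$$L\doteq\begin{cases}+\infty,&a\ge0,\\[2pt] \sigma_w^2/(2|a|),&a<0.\end{cases}$$

The following statement is [1, Thm. 1], with the addition of the optimality condition (7) for general $\kappa$.

**Theorem 1 (Optimal preprocessing, [1]).** *Consider the network (1)–(3).*

*(i) The steady-state error variance is*

$$P(\tau)=e^{2a\tau_{\rm tot}}p_\infty(\tau)+G(\tau_{\rm tot}),\tag{5}$$

*where*

$$p_\infty(\tau)=\frac{\tilde b}{\tau}\left(a+\sqrt{a^2+\rho\tau}\right).\tag{6}$$

*(ii) $P(\tau)\to L$ both as $\tau\to0^+$ and as $\tau\to+\infty$.*

*(iii) The equation*

$$\frac{\kappa}{\tau^2}+\frac{1}{2\tau\sqrt{a^2+\rho\tau}}=1\tag{7}$$

*has exactly one positive solution $\tau_{\rm opt}$. The cost is strictly decreasing on $(0,\tau_{\rm opt}]$ and strictly increasing on $[\tau_{\rm opt},\infty)$, so $\tau_{\rm opt}$ is its unique global minimizer. With constant delays,*

$$\frac{\sigma_w^2}{\tilde b}\,\tau_{\rm opt}^3=-a^2\tau_{\rm opt}^2+\frac14.\tag{8}$$

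*Proof.* See Appendix A. ∎

The idea is to define $h(\tau)$ by $G(h(\tau))=p_\infty(\tau)$. In terms of error variance, the filter output is then worth exactly as much as a perfect observation of age $h(\tau)$. Waiting a further $\tau_{\rm tot}$ simply adds to that age:

$$P(\tau)=G\big(A(\tau)\big),\qquad A(\tau)\doteq\tau_{\rm tot}+h(\tau).\tag{9}$$

We call $A$ the *equivalent age*. Since $G$ is increasing, Problem 1 amounts to minimizing $A$, and $A$ turns out to be strictly convex.

**Remark 1 (What the change of scale removes).** For $a<0$, the cost is bounded and eventually strictly increasing, so it is not convex. By (9), this is due entirely to the outer function $G$, which does not affect the minimizer. Once $G$ is removed, the delay and the filtering error enter as separate summands, and no exponential remains in the derivative. The limits, the uniqueness of the minimizer, and the cubic (8) are all read off from $A$.

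**Example 1 (Brownian motion).** For $a=0$ we have $h(\tau)=1/\sqrt{\rho\tau}$, so that

$$P(\tau)=\sigma_w^2\left(\tau_{\rm tot}+\frac1{\sqrt{\rho\tau}}\right).$$

With constant delays, the minimizer is $(4\rho)^{-1/3}$, as found in [1]. Identity (9) shows that this additive structure persists for every $a$, up to the increasing map $G$.

### A. Dependence on the Parameters

For constant delays, [1, Prop. 1] derives the monotonicity of $\tau_{\rm opt}$ from the implicit function theorem. For $\tau$-varying delays, monotonicity was left unresolved in [2, Sec. 4.2]. Equation (7) handles both cases.

**Proposition 1.** *As a function of $(\rho,a^2,\kappa)$, the optimal delay of Theorem 1 is strictly decreasing in $\rho$ and in $a^2$, and strictly increasing in $\kappa$. It does not depend on $d$.*

*Proof.* The left side of (7) is strictly decreasing in $\tau$, $\rho$, and $a^2$. It is strictly increasing in $\kappa$ and does not involve $d$. ∎

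### B. Choosing the Number of Sensors

Suppose that only $s\in\{1,\dots,V\}$ sensors are active, so that $s$ replaces $V$ in Section II. Additional sensors reduce the noise but lengthen the fusion. The joint minimization over $(s,\tau)$ is Problem 12 in [2], where uniqueness of the solution is suggested on the basis of simulations. Let $P^*(s)$ denote the minimum cost over $\tau>0$ with $s$ active sensors.

**Proposition 2.** *Under either delay model, as $s$ increases, the differences $P^*(s+1)-P^*(s)$ are first negative, then zero for at most one $s$, and then positive. Any of these three ranges may be empty. Hence the joint problem has either one solution $(s,\tau)$, or two solutions with consecutive values of $s$.*

*Proof.* See Appendix B. ∎

A greedy search is therefore exact in this model. Starting from one sensor, add sensors one at a time, solve (7) after each addition, and stop when the cost no longer decreases or no sensor is left.

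## IV. Conclusions and Future Work

For the scalar homogeneous network of [1], the filtering error acts exactly as an additional delay. This reduces the optimal preprocessing theorem to the monotonicity of one elementary function, and it also determines how the optimized cost varies with the number of sensors.

The argument relies on the error variance being a scalar, and it does not address the discrete-time multivariate part of [1]. It would be useful to know whether an approximate equivalent age can give guarantees for heterogeneous networks.

## Appendix A. Proof of Theorem 1

We use the Kalman–Bucy theorem [7] in the following form. Suppose that (1) is observed through $z_t=Hx_t+v_t$, where $v_t$ is white Gaussian noise with intensity $R\succ0$ and $x_{t_0},w,v$ are independent. Then the error variance $p(t)$ of the conditional mean of $x_t$, given the data up to time $t$, solves

$$\dot p=\sigma_w^2+2ap-(H^{\top}R^{-1}H)\,p^2,\qquad p(t_0)=p_0.$$

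**(i) The variance.** This step is the standard one, as in [1], [2]. For (2) we have $H^\top R^{-1}H=\tau/\tilde b$. The right side of the differential equation is then a concave quadratic in $p$ that is positive at $p=0$, and its positive root is (6). It is positive on $[0,p_\infty)$ and negative on $(p_\infty,\infty)$, so $p(t)\to p_\infty$ for every $p_0\ge0$.

Write $T=\tau_{\rm tot}$. By (1),

$$x_t=e^{aT}x_{t-T}+\int_{t-T}^{t}e^{a(t-\theta)}\,dw_\theta .$$

The integral has mean zero and variance $G(T)$. It is independent of $x_{t-T}$ and the data up to time $t-T$. Hence $\operatorname{Var}(x_t-\hat x_t)=e^{2aT}p(t-T)+G(T)$, and letting $t\to\infty$ gives (5).

**(ii) The equivalent age and the limits.** Let $r\doteq\sqrt{a^2+\rho\tau}$. Since $(r-a)(r+a)=\rho\tau$, formula (6) becomes

$$p_\infty=\frac{\sigma_w^2}{r-a}.\tag{10}$$

As $\tau$ runs over $(0,\infty)$, $r$ increases from $|a|$ to $\infty$, so $p_\infty$ decreases from $L$ to $0$. The function $G$ maps $(0,\infty)$ onto $(0,L)$, with

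$$G'(t)=\sigma_w^2e^{2at}=\sigma_w^2+2aG(t)>0.$$

Therefore $h\doteq G^{-1}(p_\infty)$ is well defined, smooth, and positive, and $h\to\infty$ as $\tau\to0^+$. Splitting the integral (4) at $T$ gives

$$G(T+h)=G(T)+e^{2aT}G(h)=P(\tau),$$

which is (9). Since $A\ge\tau+h$, the equivalent age tends to infinity both as $\tau\to0^+$ and as $\tau\to\infty$. Thus $P=G(A)\to L$ at both ends.

**(iii) The minimizer.** Primes on $p_\infty$, $r$, $h$, and $A$ denote derivatives in $\tau$. By (10),

$$p_\infty'=-\frac{p_\infty r'}{r-a},\qquad G'(h)=\sigma_w^2+2ap_\infty=p_\infty(r+a).$$

Differentiating $G(h)=p_\infty$ and using $r'=\rho/(2r)$, we obtain

$$h'=\frac{p_\infty'}{G'(h)}=-\frac{r'}{(r-a)(r+a)}=-\frac{r'}{\rho\tau}=-\frac1{2\tau r}.\tag{11}$$

Together with (3), this gives

$$A'(\tau)=1-\frac{\kappa}{\tau^2}-\frac{1}{2\tau\sqrt{a^2+\rho\tau}}.$$

The right side is continuous and increases strictly from $-\infty$ to $1$. It therefore has exactly one zero $\tau_{\rm opt}>0$, which is the solution of (7), and it is negative before that point and positive after it. Since $G$ is strictly increasing, $P=G(A)$ decreases strictly up to $\tau_{\rm opt}$ and increases strictly afterwards. For $\kappa=0$, equation (7) reads $4\tau^2(a^2+\rho\tau)=1$, which is (8). ∎

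## Appendix B. Proof of Proposition 2

With $s$ active sensors, $\rho=s\rho_1$, where $\rho_1\doteq\sigma_w^2C^2/b$. The function $G$ does not depend on $s$, and by (10), $p_\infty$ depends on $(s,\tau)$ only through $s\tau$. Hence $h=h_1(s\tau)$, where $h_1$ is the function $h$ for one sensor. We allow any real $s>0$, for which parts (ii) and (iii) of Appendix A remain valid.

As in geometric programming [8, Sec. 4.5], we pass to logarithmic variables $\xi=\ln\tau$ and $\eta=\ln s$. Let $K(y)\doteq h_1(e^y)$. By (11),

$$K'(y)=-\frac{1}{2\sqrt{a^2+\rho_1e^y}},$$

which is strictly increasing, so $K$ is strictly convex. The equivalent age is

$$A(\xi,\eta)=e^\xi+K(\xi+\eta)+\begin{cases}\tau_c+\tau_fe^{\eta}&\text{(constant)},\\[2pt] c\,e^{-\xi}+f\,e^{\eta-\xi}&\text{($\tau$-varying)}.\end{cases}$$

The sum of the first two terms is strictly convex, because $(\xi,\eta)\mapsto(\xi,\xi+\eta)$ is an invertible linear map. The last term is convex. Thus $A$ is strictly convex on $\mathbb R^2$.

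By Appendix A(iii), the minimum $m(\eta)\doteq\min_\xi A(\xi,\eta)$ is attained for every $\eta$. Take $\eta_0\ne\eta_1$, with minimizers $\xi_0,\xi_1$. For $\lambda\in(0,1)$, set $(\xi_\lambda,\eta_\lambda)=(1-\lambda)(\xi_0,\eta_0)+\lambda(\xi_1,\eta_1)$. Then

$$m(\eta_\lambda)\le A(\xi_\lambda,\eta_\lambda)<(1-\lambda)\,m(\eta_0)+\lambda\, m(\eta_1),$$

so $m$ is strictly convex. Its secant slopes over the intervals $[\ln s,\ln(s+1)]$ therefore increase strictly with $s$. Since $P^*(s)=G(m(\ln s))$, each difference $P^*(s+1)-P^*(s)$ has the sign of the corresponding slope. This proves the sign pattern, and Theorem 1 gives a unique optimal delay for each optimal $s$. ∎
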